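# The Price of Each Round in Locally Private Estimation of a Gaussian Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the mean $\theta$ of a unit variance Gaussian, known to lie in a bounded interval, under $\epsilon$-local differential privacy. The optimal mechanism depends on $\theta$ and has to be learned through interaction. We determine what this costs. For every $\epsilon>0$, the minimax mean squared error of sequentially interactive protocols with $n$ agents and $r$ rounds is $(nI_*)^{-1}(1+d_{n,r}/n)$, where $I_*$ is the maximal private Fisher information and
$$d_{n,r}\sim\gamma r\big[(\alpha n/\gamma)^{1/r}-1\big]\qquad\text{uniformly in } r .$$
The positive constants $\alpha$ and $\gamma$ are given by variational formulas. For $\epsilon\le\log 4$ we prove three more results. First, $\gamma=1/I_*-1$. Second, querying agents repeatedly does not change the order of $d_{n,r}$, nor its constant when $r\to\infty$. Third, if the variance is unknown but lies in a compact subinterval of $(0,\infty)$, the order for sequential protocols with fixed $r$ rises from $n^{1/r}$ to $n^{2/(r+1)}$.

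## 1 Introduction

There are $n$ agents holding independent observations $X_i\sim N(\theta,1)$, where $|\theta|\le a$ for a known $a>0$. An agent releases a sanitized value $Z_i$ through a Markov kernel $Q$ with a standard Borel output space. Let $\mathcal Q_\epsilon$ be the set of kernels with $Q(\cdot|x)\le e^\epsilon Q(\cdot|x')$ for all $x,x'$. Write $I_\theta(Q)$ for the Fisher information of $Z_i$, and put
$$I_*:=\sup_{Q\in\mathcal Q_\epsilon}I_\theta(Q).$$
By translation, $I_*$ does not depend on $\theta$.

Steinberger (2024) showed that $1/I_*$ is the optimal asymptotic variance. Kalinin and Steinberger (2025) showed that for $\epsilon\le1.04$ the supremum is attained by the *sign mechanism*, which is randomized response applied to $\operatorname{sgn}(X_i-\theta)$. Its information is
$$c_*^2=\frac{2t^2}{\pi},\qquad t:=\frac{e^\epsilon-1}{e^\epsilon+1},\quad c_*:=t\sqrt{2/\pi}.$$
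Since $\theta$ is unknown, they center the mechanism at a pilot estimate.

First-order theory makes this step look free. Every pilot size $n_1\to\infty$ with $n_1=o(n)$ gives the same limit, and so does updating the mechanism after each agent. Yet their simulations are sensitive to $n_1$, and they leave its choice open. We ask how close a protocol can get to $1/(nI_*)$, and how this depends on the amount of interaction.

A **sequential protocol with $r$ rounds** starts from a public random seed. In each round the analyst selects a possibly empty batch of agents who have not yet been queried, and a mechanism in $\mathcal Q_\epsilon$ for each of them. Both choices may depend on the seed and on all earlier rounds. Define $d_{n,r}$ by
$$\inf\sup_{|\theta|\le a}\mathbb E_\theta(\hat\theta-\theta)^2=\frac1{nI_*}\Big(1+\frac{d_{n,r}}n\Big),\tag{1}$$
where the infimum is over all such protocols and all estimators. This is a *deficiency* in the sense of Hodges and Lehmann (1970). When it is $o(n)$, it is asymptotically the number of additional agents needed to reach the risk $1/(nI_*)$.

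Call $Q$ *optimal* if $I_0(Q)=I_*$. Let $V=\operatorname{Var}(X|Z)$ for $X\sim N(0,1)$ and $Z\sim Q(\cdot|X)$, and set
$$\gamma:=\min_{Q\text{ optimal}}\frac{\mathbb E[V(1-V)]}{I_*^2},\qquad \rho:=\sup_{Q\in\mathcal Q_\epsilon}\min_{|\theta|\le a}\frac{I_\theta(Q)}{I_*},\qquad \alpha:=\frac{1-\rho}{\rho}.$$

**Theorem 1.** *Fix $\epsilon>0$ and $a>0$. The minimum defining $\gamma$ is attained, $\gamma$ and $\alpha$ lie in $(0,\infty)$, and as $n\to\infty$,*
$$d_{n,r}=(1+o(1))\,\gamma r\left[\Big(\frac{\alpha n}{\gamma}\Big)^{1/r}-1\right]\quad\text{uniformly in } r\ge1.$$
*If $\epsilon\le\log4$, then $I_*=2t^2/\pi$ and $\gamma=1/I_*-1$.*

Thus one round is never efficient, two rounds cost about $2\sqrt{\alpha\gamma n}$ agents, and each further round lowers the exponent. Unlimited interaction costs about $\gamma\log n$ agents. Order $\log n$ rounds are necessary and sufficient to come within a constant factor of this.

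The bound is approached by the following protocol. Let $Q_*$ attain the minimum defining $\gamma$, and let $q=(\alpha n/\gamma)^{1/r}$ with $r\ge2$.

1. Query about $\gamma q/(1-\rho)$ agents with a mechanism that nearly attains $\rho$.
2. In round $j\ge2$, bring the number of queried agents up to about $nq^{j-r}$. Use $Q_*$ centered at the current maximum likelihood estimate.
3. Report the maximum likelihood estimate from all rounds.

The analysis also applies a small public random shift to the data.

For two rounds, the pilot has size about $\sqrt{\gamma n/(\rho(1-\rho))}$. Kalinin and Steinberger conjectured from simulations that the best pilot size for their procedure might grow logarithmically. We show in (7) that, whatever the estimator, querying only $O(\log n)$ agents before the last round forces a deficiency of order at least $n/\log n$.

One might hope to avoid these costs by returning to early agents once $\theta$ is better known. In a **fully interactive protocol**, every agent may speak in every round. Each message is drawn, independently across agents, given the agent's observation, the seed and the earlier rounds. The law of the entire transcript, including the seed, may change by at most a factor $e^\epsilon$ when one observation changes. Let $d^{\rm full}_{n,r}$ be defined by (1) for this class.

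**Theorem 2.** *Fix $0<\epsilon\le\log4$ and $a>0$. There is $c>0$ such that $c\,d_{n,r}\le d^{\rm full}_{n,r}\le d_{n,r}$ for all large $n$ and all $r$. If $r=r_n\to\infty$, then $d^{\rm full}_{n,r}/d_{n,r}\to1$. In particular, with $v=\pi/(2t^2)$, the minimax risk over fully interactive protocols with any finite number of rounds is*
$$\frac vn+\big(v(v-1)+o(1)\big)\frac{\log n}{n^2}.$$

Section 2.3 treats an unknown variance.

### 1.1 Related Literature

The first-order theory rests on the extremal mechanisms of Kairouz et al. (2016) and on Steinberger (2024). Amorino and Gloter (2025, 2026) proved that optimal mechanisms exist on continuous spaces and studied their symmetry. Liu et al. (2023) attain the variance of the sign mechanism by an online procedure. Kipnis and Duchi (2022) and Kumar and Vatedka (2025) give first-order constants for one-bit estimation, and show that restricted classes of non-adaptive schemes are inefficient.

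Joseph et al. (2019a) and Duchi and Rogers (2019) give rates for private Gaussian estimation. Joseph et al. (2019b) separate sequential from full interaction on a specially constructed task. Barnes et al. (2020) bound Fisher information under full interaction, using the factorization of the transcript likelihood that we also use. To our knowledge, none of this work identifies the order of the second term of the minimax risk for any $r\ge2$.

Some of our orders have precedents in adaptive design with a given family of experiments. Lai and Robbins (1979) found a logarithmic cost in stochastic approximation. Dette et al. (2013) and Lane et al. (2014) expanded the information of two-stage designs, where pilots of order $\sqrt n$ arise. Here the lower bounds must cover every private mechanism, data-dependent batch sizes and, in Theorem 2, repeated queries.

We borrow several tools. Summing the van Trees inequality (Gill and Levit, 1995) over time is a known route to logarithmic regret bounds (Goldenshluger and Zeevi, 2009). The heat flow computation in Lemma 1 is classical (McKean, 1966). Our likelihood tail bound follows Ibragimov and Has'minskii (1981). Lemma 4 starts from the continuous form of the dual solution of Kalinin and Steinberger.

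## 2 Proof of main results

We write $\phi,\Phi$ for the standard normal density and distribution function, and $\nu(f)=\int f\,d\nu$. Unless a mean is indicated, $X\sim N(0,1)$. In Sections 2.1 and 2.2, constants $c,C>0$ never depend on $n$, $r$ or the protocol being bounded.

Let $\Psi_r(x)=r(x^{1/r}-1)$. This decreases to $\log x$ as $r\to\infty$, and
$$\Psi_r(\lambda x)=\lambda^{1/r}\Psi_r(x)+\Psi_r(\lambda)\ge\lambda^{1/r}\Psi_r(x)+\log\lambda.\tag{2}$$

### 2.1 Proof of Theorem 1

#### 2.1.1 Mechanisms as random posteriors

Let $\mathcal K$ be the set of probability laws $f\phi\,dx$ with $f(x)\le e^\epsilon f(x')$ for almost all $(x,x')$. For $Q\in\mathcal Q_\epsilon$, the law of $X$ given $Z=z$ is some $f_z\phi\,dx\in\mathcal K$. Under mean $\theta$, the output has density
$$u_\theta(z)=\int f_z(x)\phi(x-\theta)\,dx\in[e^{-\epsilon},e^\epsilon]$$
with respect to its law under mean $0$. Differentiating $\phi$ gives the following fact.

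**(S)** The $\theta$-derivatives of any fixed order of $\log u_\theta(z)$ and of $I_\theta(Q)$ are bounded uniformly in $\theta$, $z$ and $Q$.

Under mean $\theta$, the law $\nu^\theta$ of $X-\theta$ given $Z$ also lies in $\mathcal K$. If $A$ is its mean and $V$ its variance, then $\partial_\theta\log u_\theta=A$ and $\partial^2_\theta\log u_\theta=V-1$. Hence $I_\theta(Q)=\mathbb EA^2=1-\mathbb EV$.

Viewed as a set of functions $f$, the set $\mathcal K$ is bounded, closed and convex in $L^2(\phi)$. It is therefore weakly compact and metrizable. The law $M$ of $f_Z$ has barycenter $1$.

Conversely, every law $M$ on $\mathcal K$ with barycenter $1$ comes from the mechanism $Q(df|x)=f(x)M(df)$. Here $f(x)$ is the upper limit of local averages. On the null set of $x$ where the total mass is not $1$, we use the kernel at a fixed good point.

These laws $M$ form a compact set, and $I_0(Q)$ and $I_0''(Q)$ are integrals of continuous functions against $M$. So the set of pairs $(I_0(Q),I_0''(Q))$ is compact. In particular,
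$$\kappa:=\min\{-\tfrac12I_0''(Q):Q\text{ optimal}\}$$
is well defined.

#### 2.1.2 The curvature of an optimal mechanism

**Lemma 1.** *Let $Q$ be optimal and let $A(z)=\mathbb E_0[X|Z=z]$. Then*
$$-\tfrac12I_0''(Q)=\mathbb E[V(1-V)]\ge e^{-\epsilon}I_*,$$
*and $\theta\mapsto\mathbb E_\theta A(Z)$ has a strictly positive derivative everywhere. In particular, $\kappa=\gamma I_*^2>0$.*

*Proof.* Let $u(\theta,s)$ be the output density when the input is $N(\theta,s)$. Let $F(\theta,s)$ be the integral of $u'^2/u$ over outputs, where primes denote $\theta$-derivatives. The heat equation $\partial_su=u''/2$ gives
$$\big(\partial_s-\tfrac12\partial_\theta^2\big)\frac{u'^2}{u}=-u\,\big((\log u)''\big)^2.$$
Now $sF(0,s)$ is the information of the private mechanism $x\mapsto Q(\cdot|\sqrt s\,x)$, so it is maximal at $s=1$. Differentiating there yields
$$0=I_*+\tfrac12I_0''(Q)-\mathbb E(1-V)^2.$$
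Since $I_*=\mathbb E(1-V)$, the identity follows. Also $V\ge e^{-\epsilon}$, because $f_z\ge e^{-\epsilon}$. For the inequality it remains to show $V\le1$.

Append an independent uniform variable to the output, and write
$$Q(dz|x)=(1+\lambda g(z,x))\,m(dz),\qquad \lambda=e^\epsilon-1,\quad 0\le g\le1,$$
with $m$ finite and atomless. Normalization says that $\int g(z,x)\,m(dz)$ equals a constant $b$.

Any other $\tilde g\in[0,1]$ with this normalization defines a private mechanism $\tilde Q$. If $\tilde A$ is its conditional mean, then
$$\mathbb E_{\tilde Q}(X-A(Z))^2=1-I_0(\tilde Q)+\mathbb E_{\tilde Q}(\tilde A-A)^2\ge1-I_*,\tag{3}$$
with equality for $Q$. Hence, for almost every $x$, the function $g(\cdot,x)$ minimizes $\int(x-A)^2g\,dm$. It places its mass $b$ on the outputs whose values $A(z)$ are closest to $x$.

We next exclude ties. Discard the countably many $x$ that are midpoints of two atoms of the law of $A$ under $m$. A tie then concerns a single atom $E=\{A=a_0\}$. Let $\bar g(x)$ be the average of $g(\cdot,x)$ over $E$.

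Suppose that $\eta\le\bar g\le1-\eta$ on a set $B$ of positive measure lying on one side of $a_0$, for some $\eta>0$. On $E$, replace $g$ either by $\bar g$, or by $\bar g\pm\eta1_B$ on two halves of $E$. Both replacements keep equality in (3), so both have conditional mean $a_0$ on $E$. Subtracting gives $\int_B(x-a_0)\phi=0$, which is impossible. Thus $\bar g\in\{0,1\}$ almost everywhere, and
$$g(z,x)=1\Big\{m\{z':|A(z')-x|<|A(z)-x|\}<b\Big\}\quad\text{a.e.}$$

The open interval with center $x$ and endpoint $A(z)$ grows as $x$ moves away from $A(z)$. Therefore $g(z,\cdot)$ is the indicator of an interval with endpoints $x_-\le A(z)\le x_+$, possibly infinite. Integration by parts in $V=\mathbb E[X(X-A)|Z]$ gives
$$1-V=\frac{\lambda\,[(A-x_-)\phi(x_-)+(x_+-A)\phi(x_+)]}{1+\lambda\,[\Phi(x_+)-\Phi(x_-)]}\ge0.$$

For the last claim let $\bar A(x)=\int A\,dQ(\cdot|x)$. By minimality, $\int(x-A)^2dQ(\cdot|x)\le\int(x-A)^2dQ(\cdot|x')$ for almost all $x,x'$. Adding the inequality with $x$ and $x'$ exchanged shows that $\bar A$ is nondecreasing. It is not constant, since $\mathbb E[X\bar A(X)]=I_*>0$. So $\partial_\theta\mathbb E_\theta A(Z)=\mathbb E[X\bar A(X+\theta)]>0$. ∎

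**Lemma 2.** *For each $\eta\in(0,\kappa)$ there is $\delta_0>0$ with the following property. For every $Q\in\mathcal Q_\epsilon$ and every compact interval $\Theta$ of length at most $\delta_0$, there is $s\in\Theta$ such that*
$$I_*-I_\theta(Q)\ge(\kappa-\eta)(\theta-s)^2\quad\text{for all }\theta\in\Theta.$$

*Proof.* Let $s$ maximize $I_\theta(Q)$ on $\Theta$. By compactness and translation, there is $\eta_1>0$ such that $I_s(Q)\ge I_*-\eta_1$ implies $-I_s''(Q)/2\ge\kappa-\eta/2$. In that case (S) gives $-I''_\theta(Q)/2\ge\kappa-\eta$ on $\Theta$ for small $\delta_0$. Since $I_s'(Q)(\theta-s)\le0$, Taylor's formula proves the claim. If instead $I_s(Q)<I_*-\eta_1$, it suffices that $\kappa\delta_0^2\le\eta_1$. ∎

Evaluating at the endpoint of $\Theta\subset[-a,a]$ farthest from $s$ shows $\rho<1$. The sign mechanism shows $\rho>0$. Hence $0<\alpha<\infty$.

#### 2.1.3 Deficiency as lost information

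This subsection applies to both kinds of protocol. Give $\theta$ the squared cosine prior density $w$ on an interval $\Theta$ of length $\delta$. It vanishes at the endpoints and has Fisher information $J_0=4\pi^2/\delta^2$.

Let $\mathcal F_j$ be generated by the seed and the first $j$ rounds, and let $S_j$ be their score. Put $\tilde S_j=S_j+w'/w$, and define
$$J_j=\mathbb E[\tilde S_j^2|\mathcal F_j],\qquad\tau_j^2=\operatorname{Var}(\theta|\mathcal F_j),\qquad v_j=\mathbb E[(S_j-S_{j-1})^2|\mathcal F_{j-1}].$$
The *lost information* is $\Lambda=nI_*-\mathbb ES_r^2$. Write the Bayes risk of an estimator as $R=(nI_*)^{-1}(1+d/n)$.

**Lemma 3.** *We have $R\ge1/\mathbb E\tilde S_r^2$ and*
$$I_*d=\Lambda-J_0+\mathbb E\big(nI_*(\hat\theta-\theta)-\tilde S_r\big)^2.\tag{4}$$
*Moreover, $\tau_j^2J_j\ge1$ and $\mathbb E[J_j|\mathcal F_{j-1}]=J_{j-1}+v_j$. For all $\alpha',g>0$,*
$$\alpha'\,\mathbb Ev_1+g\sum_{j=2}^r\mathbb E[\tau_{j-1}^2v_j]\ge g\,\Psi_r\Big(\frac{\alpha'}{gR}\Big)-\alpha'J_0.\tag{5}$$

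*Proof.* Integration by parts in $\theta$ gives $\mathbb E[(T-\theta)\tilde S_j|\mathcal F_j]=1$ for every $\mathcal F_j$-measurable $T$. Expanding the square proves (4). The Cauchy–Schwarz inequality proves the bounds on $R$ and $\tau_j^2$. The recursion for $J_j$ holds because $S_j-S_{j-1}$ has mean zero given $(\theta,\mathcal F_{j-1})$.

The left side of (5) is therefore at least
$$\mathbb E\Big[\alpha'J_1+g\sum_{j=2}^r\frac{J_j}{J_{j-1}}\Big]-\alpha'J_0-g(r-1).$$
By the inequality of arithmetic and geometric means, the bracket is at least $gr(\alpha'J_r/g)^{1/r}$. Finally, Jensen's inequality gives $\mathbb EJ_r^{1/r}\ge(\mathbb E\tau_r^2)^{-1/r}\ge R^{-1/r}$. ∎

#### 2.1.4 The lower bound

Consider a sequential protocol. We may assume that all agents are queried, by giving unused agents a constant mechanism in the last round. Let $n_j$ be the size of round $j$, and let $Q_i$ be the mechanism of agent $i$. Then $\Lambda=\sum_i\mathbb E[I_*-I_\theta(Q_i)]$.

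Fix a small $\eta>0$. By Lemma 2, if $\delta\le\delta_0$, the contribution of round $j$ to $\Lambda$ is at least
$$(\kappa-\eta)\,\mathbb E[n_j\tau_{j-1}^2]\ge g\,\mathbb E[\tau_{j-1}^2v_j],\qquad g:=(\kappa-\eta)/I_*.\tag{6}$$

We place the prior where the first round is weakest. Suppose $\mathbb En_1>0$. Let $\bar Q$ draw a seed with probability weighted by $n_1$, pick a uniform member of the first batch, apply that member's mechanism, and reveal these choices. Then $\bar Q\in\mathcal Q_\epsilon$, and the first round has information $I_\theta(\bar Q)\,\mathbb En_1$.

Some $\theta_0\in[-a,a]$ has $I_{\theta_0}(\bar Q)\le\rho I_*$. Choose $\Theta\subset[-a,a]$ containing $\theta_0$. By (S), for a small $\delta$ not depending on the protocol,
$$\mathbb Ev_1\le(\rho+\eta)I_*\,\mathbb En_1.$$
This is trivially true if $\mathbb En_1=0$. So the first round contributes at least $\alpha'\mathbb Ev_1$ to $\Lambda$, where $\alpha'=(\rho+\eta)^{-1}-1$.

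For $r=1$ we get $R\ge1/((\rho+\eta)nI_*+J_0)$, as required. For $r\ge2$ the claimed deficiency is $O(\sqrt n)$, so we may assume $R\le(1+\eta)/(nI_*)$. Then (4)–(6) give
$$d\ge\frac g{I_*}\Psi_r\Big(\frac{\alpha'nI_*}{(1+\eta)g}\Big)-C_\eta.$$
As $\eta\to0$, we have $g/I_*\to\gamma$ and $\alpha'\to\alpha$. Since $\Psi_r(\alpha n/\gamma)\ge\log(\alpha n/\gamma)\to\infty$, relation (2) gives the lower bound uniformly in $r$.

If at most $N$ agents are queried before the last round, then $\mathbb E\tau_{r-1}^2\ge1/(J_0+NI_*)$. In that case (4) and (6) give
$$d\ge c\,\frac{n-N}{N+1}-C.\tag{7}$$

#### 2.1.5 The upper bound

Fix $\rho'\in(0,\rho)$. Let $Q_0$ apply a mechanism nearly attaining $\rho$, except that with a small positive probability it applies $Q_*$. It reveals which one it used. By (S), we can arrange $I_\theta(Q_0)\ge\rho'I_*$ for $|\theta|\le a+\delta$, with some $\delta\le1/2$. The bounds below are uniform over these $\theta$, with constants depending on these choices.

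Put $q=(\alpha n/\gamma)^{1/r}$ and $y_j=nq^{j-r}=\gamma q^j/\alpha$. The cumulative batch sizes are $N_1=n$ if $r=1$, and otherwise
$$N_1=\lceil y_1/\rho\rceil,\qquad N_j=\max\{N_1,\lceil y_j\rceil\}.$$
For large $n$, we have $q>1$ and $N_r=n$.

Round 1 uses $Q_0$. Let $\hat\theta_j$ maximize the likelihood of the first $j$ rounds over $[-a-1,a+1]$. Round $j+1$ uses $Q_*(\cdot|x-\hat\theta_j)$. Write $e_j=\hat\theta_j-\theta$.

*Moments.* Lemma 1 and the boundedness of $A$ show that each mechanism used separates $\theta$ and $\theta+v\in[-a-1,a+1]$ by at least $c|v|$ in total variation, and hence in Hellinger distance. The likelihood ratio $L(v)$ of the first $j$ rounds therefore satisfies $\mathbb EL(v)^{1/2}\le e^{-2cN_jv^2}$. For $Y=L^{3/4}$, the Cauchy–Schwarz inequality gives
$$\mathbb EY(v)\le e^{-cN_jv^2},\qquad\mathbb E|Y'(v)|\le\sqrt{N_j}\,e^{-cN_jv^2}.$$
If $e_j\ge v_0>0$, then $1\le\sup_{v\ge v_0}Y(v)\le Y(v_0)+\int_{v\ge v_0}|Y'|$. The other side is symmetric. Markov's inequality gives $\mathbb P(|e_j|\ge v_0)\le Ce^{-cN_jv_0^2}$, so
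$$\|e_j\|_p\le C_pN_j^{-1/2}.\tag{8}$$

*Batch sizes.* Let $r\ge2$. We have $0\le N_k-y_k\le N_1\le Cy_1$. Summation by parts against the decreasing weights $y_k^{-1}$ and $y_k^{-3/2}$ gives, for $1\le l<j\le r$,
$$\sum_{k=l}^{j-1}\frac{N_{k+1}-N_k}{N_k}\le(j-l)(q-1)+C,\qquad\sum_{k=1}^{r-1}\frac{N_{k+1}-N_k}{N_k^{3/2}}\le C\sqrt q.\tag{9}$$
For $j\ge2$, Bernoulli's inequality gives $j(q-1)\le2q^{j/2}\le C\sqrt{N_j}$. Also $N_1\le Cq\le C\sqrt{N_j}$.

*Expansion.* We always have $|S_j+S_j'e_j|\le CN_je_j^2$. At an interior maximum this is Taylor's formula for the score equation. At a boundary maximum it holds because $|e_j|\ge1/2$.

Furthermore, $-S_j'-\sum_{i\le N_j}I_\theta(Q_i)$ is a sum of $N_j$ bounded martingale differences. An agent in round $k+1$ loses
$$0\le I_*-I_\theta(Q_i)\le\kappa e_k^2+C|e_k|^3.$$
Let $b_1=N_1I_\theta(Q_0)$, and let $b_j=N_jI_*$ for $j\ge2$. The preceding bounds give $\|S_j'+b_j\|_4\le C\sqrt{N_j}$. Together with $\mathbb ES_j^2\le b_j$, this yields
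$$\|b_je_j-S_j\|_2\le C,\qquad\mathbb Ee_j^2\le b_j^{-1}+CN_j^{-3/2}.\tag{10}$$

This settles $r=1$. For $r\ge2$, use $N_1\le\gamma q/(1-\rho)+1$ and $(N_2-N_1)/N_1\le\rho q$. Summing the losses with (8)–(10) gives
$$\frac{nI_*-\mathbb E_\theta S_r^2}{I_*}\le\gamma q\Big(\frac{1-\rho'}{1-\rho}+\frac\rho{\rho'}\Big)+\gamma(r-2)(q-1)+C\sqrt q.\tag{11}$$

*Random shift.* Draw a public $T$ from the density $w$ centered at $0$. Run the protocol on $X_i+T$ and report $\hat\theta_r-T$. The risk at each $|\theta|\le a$ is then a Bayes risk under a translate of $w$.

By (4) and (10), the deficiency is at most the right side of (11) plus a constant. Since $r(q-1)\to\infty$ uniformly in $r$, we have $\sqrt q=o(r(q-1))$. Letting $\rho'\uparrow\rho$ completes the upper bound.

#### 2.1.6 The constants at high privacy

Let $\nu_\pm=(1\pm t\operatorname{sgn}x)\phi(x)\,dx$ be the two posteriors of the sign mechanism. The following stability result is proved in Appendix A.1.

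**Lemma 4.** *Let $\epsilon\le\log4$. There is a function $\beta$ of linear growth with $\mathbb E\beta(X)=c_*^2$ such that $D(\nu):=\nu(\beta)-\nu(x)^2$ has the following properties on $\mathcal K$.*

1. *$D(\nu)\ge0$, with equality only for $\nu=\nu_\pm$.*
2. *If $\nu_+(f)=\nu_-(f)=0$ and $|f(x)|\le e^{2|x|}$, then $\nu(f)^2\le CD(\nu)$.*
3. *For each $\eta>0$ there is a smooth even $W$, constant outside a compact set, with $\mathbb EW(X)=0$, $W(0)>0$, $W(0)^2\ge1-c_*^2-\eta$ and $\nu(W)^2\le D(\nu)$.*

For any mechanism, the posterior $\nu$ of $X$ satisfies $\mathbb ED(\nu)=c_*^2-I_0(Q)$. Hence $I_*=c_*^2$, and every optimal mechanism has posteriors $\nu_\pm$. These have variance $1-I_*$, so $\gamma=1/I_*-1$. This concludes the proof of Theorem 1. ∎

### 2.2 Proof of Theorem 2

The inequality $d^{\rm full}_{n,r}\le d_{n,r}$ is clear. For the converse, Lemma 2 no longer applies, because an agent's mechanism is not chosen at a single time. We instead charge each increment of information at the time it is released.

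Given the data, the likelihood of the first $j$ rounds is a product of one factor per agent. By privacy, each factor varies by at most $e^\epsilon$ as a function of that agent's observation. Thus the $X_i$ are independent given $(\theta,\mathcal F_j)$, and the conditional law $\nu_{ij}^\theta$ of $X_i-\theta$ lies in $\mathcal K$.

For each $f$, the sequence $(\nu^\theta_{ij}(f))_j$ is a martingale. We write $\Delta$ for its increment from $j-1$ to $j$. Increments of different agents are independent given $(\theta,\mathcal F_{j-1})$.

Fix $W$ from Lemma 4, and put $A_{ij}=\nu_{ij}^\theta(x)$ and $B_{ij}=\nu_{ij}^\theta(W)$. Then $S_j=\sum_iA_{ij}$, and
$$v_j=\sum_i\mathbb E[(\Delta A_{ij})^2|\mathcal F_{j-1}],\qquad\Lambda=\sum_i\mathbb ED(\nu_{ir}^\theta)\ge\sum_{i,j}\mathbb E(\Delta B_{ij})^2.\tag{12}$$
Below, constants $C$ may depend on $W$, but not on the length $\delta$ of $\Theta$, which we take small.

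**Step 1: $\Delta B$ varies with $\theta$ at rate about $W(0)\Delta A$.** For $|s|\le1$, define
$$f_s(x)=\frac{e^{sx-s^2/2}-1}s,\qquad g_s(x)=\frac{W(x-s)e^{sx-s^2/2}-W(x)}s.$$
Both are smooth in $s$ and have Gaussian mean zero. They and their $s$-derivatives are bounded by $Ce^{2|x|}$. Bayes' formula gives, with $\nu=\nu_{ij}^\theta$,
$$\frac{B_{ij}(\theta+s)-B_{ij}(\theta)}s=\frac{\nu(g_s)-B_{ij}(\theta)\,\nu(f_s)}{1+s\,\nu(f_s)}.\tag{13}$$

For $f$ of Gaussian mean zero, let $f^\circ=f-\nu_+(f)\,x/c_*$, so that $\nu_\pm(f^\circ)=0$. Since $g_0\phi=-(W\phi)'$, we have $\nu_+(g_0)=2tW(0)\phi(0)=c_*W(0)$. Thus
$$\nu(g_s)=(W(0)+O(s))A_{ij}+\nu(g_s^\circ),\qquad\nu(f_s)=O(1)A_{ij}+\nu(f_s^\circ),$$
with coefficients depending only on $s$. All quantities in (13) are bounded. Taking increments in $j$, we obtain for $|s|\le\delta$
$$\Big|\frac{\Delta B_{ij}(\theta+s)-\Delta B_{ij}(\theta)}s-W(0)\Delta A_{ij}\Big|\le C\delta|\Delta A_{ij}|+C\xi_{ij},\tag{14}$$
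where, with everything evaluated at $\theta$,
$$\xi_{ij}=|\Delta B_{ij}|+|B_{i,j-1}\Delta A_{ij}|+\sup_{|s|\le1}|\Delta\nu_{ij}(f_s^\circ)|+\sup_{|s|\le1}|\Delta\nu_{ij}(g_s^\circ)|.$$

**Step 2: $\sum_{i,j}\mathbb E\xi_{ij}^2\le C\Lambda$.** The first term is covered by (12). For the two suprema, use $\sup_sY_s^2\le C\int_{-1}^1(Y_s^2+(\partial_sY_s)^2)\,ds$, the orthogonality of martingale increments, and Lemma 4(2).

For the second term fix $i$, and let $\bar B_j=\max_{l\le j}|B_{il}|$. As $(A_{ij})_j$ is a bounded martingale, $\sum_{j>l}(\Delta A_{ij})^2$ has conditional mean at most $C$ given $(\theta,\mathcal F_l)$. So
$$\sum_j\mathbb E[\bar B_{j-1}^2(\Delta A_{ij})^2]=\sum_l\mathbb E\Big[(\bar B_l^2-\bar B_{l-1}^2)\sum_{j>l}(\Delta A_{ij})^2\Big]\le C\,\mathbb E\bar B_r^2.$$
By Doob's inequality, this is at most $C\,\mathbb EB_{ir}^2\le C\,\mathbb ED(\nu^\theta_{ir})$.

**Step 3: a function that varies with $\theta$ cannot be small on average.** We use the following inequality.

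**Lemma 5.** *Suppose $\omega\ge0$ and $(F(\theta')-F(\theta))^2\ge(\theta'-\theta)^2\omega(\theta)$ for all $\theta,\theta'\in\Theta$. Then $\operatorname{Var}F(\theta)\ge\operatorname{Var}(\theta)\,\mathbb E\omega(\theta)$ under every law on $\Theta$.*

*Proof.* Let $\theta,\theta'$ be independent copies, and let $G_y=\{\omega\le y\}$. By symmetry, the hypothesis holds with $\max\{\omega(\theta),\omega(\theta')\}$. Hence
$$2\operatorname{Var}F\ge\int_0^\infty\mathbb E\big[(\theta-\theta')^2\big(1-1_{G_y}(\theta)1_{G_y}(\theta')\big)\big]\,dy.$$
The integrand equals $2\operatorname{Var}\theta-2\mathbb P(G_y)^2\operatorname{Var}(\theta|G_y)$. Since $\mathbb P(G_y)\operatorname{Var}(\theta|G_y)\le\operatorname{Var}\theta$, it is at least $2\operatorname{Var}(\theta)\,\mathbb P(\omega>y)$. ∎

By (14), the lemma applies to $F=\Delta B_{ij}$ with
$$\omega=\big((W(0)-C\delta)|\Delta A_{ij}|-C\xi_{ij}\big)_+^2\ge(W(0)^2-C\delta)(\Delta A_{ij})^2-C\xi_{ij}^2/\delta.$$
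Both functions of $\theta$ are determined by $\mathcal F_{j-1}$ and the message of agent $i$ in round $j$. We apply the lemma under the posterior given this information.

The density of that posterior relative to the posterior given $\mathcal F_{j-1}$ has the bounded logarithmic derivative $\Delta A_{ij}$. So this density is at least $e^{-C\delta}$, and the variance of $\theta$ is at least $e^{-C\delta}\tau_{j-1}^2$. Summing over $i$ and $j$, and using (12), Step 2 and $\tau_{j-1}^2\le\delta^2$, we get
$$(1+C\delta)\Lambda\ge(W(0)^2-C\delta)\sum_{j=1}^r\mathbb E[\tau_{j-1}^2v_j].$$

**Step 4: conclusion.** Fix any $0<g<1-I_*=\gamma I_*$. Choosing $W$ and then $\delta$, we obtain $\Lambda\ge g\sum_j\mathbb E[\tau_{j-1}^2v_j]$. Apply (4), and apply (5) with $\alpha'=g\tau_0^2$. Either $R>2/(nI_*)$, so that $d>n$, or
$$d\ge\frac g{I_*}\Psi_r\Big(\frac{\tau_0^2nI_*}2\Big)-C_g\ge\frac g{I_*}\lambda_g^{1/r}\,\Psi_r\Big(\frac{\alpha n}\gamma\Big)-C_g'.$$
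The last step uses (2) with $\lambda_g=\min\{1,\gamma\tau_0^2I_*/(2\alpha)\}$. Both claims now follow from Theorem 1. For the second, let $r\to\infty$ and then $g\uparrow\gamma I_*$. ∎

### 2.3 Unknown variance

Kalinin and Steinberger also ask what happens when the variance is a nuisance parameter. Let $X_i\sim N(\theta,\sigma^2)$, with $|\theta|\le a$ and $\sigma\in[\sigma_1,\sigma_2]$. Define $d^{\rm unk}_{n,r}$ by (1) for sequential protocols, with the risk $\sup_{\theta,\sigma}\mathbb E(\hat\theta-\theta)^2/\sigma^2$.

**Theorem 3.** *Fix $0<\epsilon\le\log4$, $a>0$, $0<\sigma_1<\sigma_2<\infty$ and $r\ge1$. There are $c,C>0$ such that for all large $n$,*
$$c\,n^{2/(r+1)}\le d^{\rm unk}_{n,r}\le C\,n^{2/(r+1)}.$$

Two rounds therefore still give first-order efficiency. However, $2r-1$ rounds are needed to match the order of deficiency that $r$ rounds achieve when $\sigma$ is known.

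The reason is that signs taken near $\theta$ say almost nothing about $\sigma$, while $\sigma$ is needed to turn an imbalance of signs into a correction of the estimate. A good protocol spends its later rounds driving this imbalance toward zero, so its batches first grow and then shrink. The proof is in Appendix A.2.

## 3 Discussion

Protocols with the same asymptotic variance can lose very different numbers of agents. Theorem 1 determines the unavoidable loss of sequential protocols at every privacy level and for every number of rounds. It does so without a closed form for the optimal mechanism, because invariance under rescaling expresses the relevant curvature through posterior variances.

Several questions remain. We have no closed form for $\alpha$, or for $\gamma$ when $\epsilon>\log4$. Theorems 2 and 3 rely on the stability of the sign mechanism, and we do not know whether they persist at low privacy. For fixed $r$, they give the order of the deficiency but not its constant. All our limits keep $\epsilon$ and $a$ fixed.

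## A Appendix

### A.1 Proof of Lemma 4

Here $t\le3/5$ and $c_*=2t\phi(0)$. For $h\ge0$, let
$$\beta_h(x)=2tc_*e^{h^2/2}|x|1\{|x|>h\}-c_*^2,\qquad D_h(\nu)=\nu(\beta_h)-\nu(x)^2.$$
Then $\mathbb E\beta_h(X)=c_*^2$. The function $\beta_0$ corresponds to the dual solution of Kalinin and Steinberger. We will take $\beta=\beta_h$ for a small $h>0$. Removing the kink at $0$ is what gives the sharp constant in part 3.

By reflection, assume $A:=\nu(x)\ge0$. Write $\nu=q\phi\,dx/\mathbb Eq$ with $1-t\le q\le1+t$. Then
$$q=1+t(\operatorname{sgn}-k)\quad\text{with}\quad0\le k(x)\operatorname{sgn}x\le2.$$
Put $\mu=\mathbb E|Xk(X)|$ and $p=\mathbb Ek(X)$. We have $\mathbb Eq=1-tp$ and $A-c_*=t(c_*p-\mu)/\mathbb Eq$.

Also $D_h=\nu(\beta_h-2c_*x+c_*^2)-(A-c_*)^2$, and the first term vanishes at $\nu_+$. Therefore
$$(\mathbb Eq)D_h=2tc_*\,\mathbb E\Big[|Xk|\big(1-te^{h^2/2}\operatorname{sgn}(X)1\{|X|>h\}\big)\Big]-\frac{t^2(c_*p-\mu)^2}{\mathbb Eq}.\tag{15}$$

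A density on a half-line that is bounded by $2\phi(0)$ and has mass $m$ has first absolute moment at least $m^2/(4\phi(0))$. As $k$ has opposite signs on the two half-lines, every function $0\le\chi\le1$ satisfies
$$t^2(\mathbb E\chi k)^2\le2tc_*\,\mathbb E|X\chi k|.\tag{16}$$
For the same reason, $\mathbb E|k|\le C\sqrt\mu$.

**Step 1: $D_0\ge0$, and $D_0\to0$ forces $\mu\to0$.** Put $A=uc_*$. From $\mathbb E[(X-A)q]=0$ we get $A\le t\,\mathbb E|X-A|\le c_*+tA$, so $u\le5/2$.

Let $Y_u=\sqrt{2\pi}(|X|-uX/t)$ and $b=1-u^2$. Since $\mathbb EY_u=2$,
$$\frac{(\mathbb Eq)D_0}{c_*^2}=\mathbb E[(Y_u-b)q]\ge\Gamma(u):=1+u^2-t\,\mathbb E|Y_u-b|.$$
We show $\Gamma(u)>0$ for $u\ne1$. If $Y$ has a density, bounded by $H$ between $0$ and $b$, then
$$\mathbb E|Y-b|\le\mathbb E|Y|-b\,\mathbb E\operatorname{sgn}Y+Hb^2.$$

For $u>t$, the variable $Y_u$ has median $0$ and $\mathbb E|Y_u|=2u/t$. Its density is at most $t/(2\pi(u+t))$ on the positive axis and $t/(2\pi(u-t))$ on the negative axis. Thus
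$$\Gamma(u)\ge(1-u)^2\Big[1-\frac{t^2(1+u)^2}{2\pi(u\pm t)}\Big],$$
with $+$ for $t\le u<1$ and $-$ for $u>1$. The case $u=t$ follows by continuity. In the first range, the fraction is at most $t/\pi<1$. In the second, convexity gives $(1+u)^2/(u-3/5)\le10$ on $[1,5/2]$, so the fraction is at most $3.6/(2\pi)<1$.

For $u<t$, use the convexity of $s\mapsto\mathbb E|Y_s-b|$ at fixed $b$. Its values at $0$ and $t$ are at most $2-b+b^2/\pi$ and $2+b^2/(4\pi)$, respectively. Here $b\in[0.64,1]$, so $b-b^2/\pi\ge1/2$. Consequently,
$$t\,\mathbb E|Y_u-b|\le2t-\frac{t-u}2+\frac u{4\pi}\le0.9+0.58u<1+u^2.$$

Since $\Gamma$ is continuous, $D_0\ge0$, and $D_0\to0$ forces $A\to c_*$. By (15), $2tc_*(1-t)\mu\le(\mathbb Eq)(D_0+(A-c_*)^2)$, so $\mu\to0$.

**Step 2: parts 1 and 2.** By (15) and (16),
$$(\mathbb Eq)D_h\ge2tc_*\big(1-te^{h^2/2}-c_*^2-C\sqrt\mu\big)\mu.$$
We have $1-t-c_*^2>0.17$. Hence $D_h\ge c\mu$ whenever $h\le h_1$ and $\mu\le\mu_1$, for suitable $h_1,\mu_1>0$.

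On $\{\mu>\mu_1\}$, Step 1 bounds $D_0$ away from zero, and $D_h\to D_0$ uniformly on $\mathcal K$ as $h\to0$. Since $\mu\le2$, we can fix $h>0$ with $te^{h^2/2}<1$ such that
$$D:=D_h\ge c\mu\quad\text{on }\mathcal K.$$
This proves part 1. For $f$ as in part 2, $\nu(f)=-t\,\mathbb E[fk]/\mathbb Eq$, and
$$\mathbb E|fk|\le e^2\,\mathbb E|k|+\big(2\mu\,\mathbb Ee^{4|X|}\big)^{1/2}\le C\sqrt\mu.$$

**Step 3: part 3.** Let $\mu_{\rm in}=\mathbb E[|Xk|1\{|X|\le h\}]$. We have $|p|\le|\mathbb E[k1\{|X|\le h\}]|+\mu/h$. So (15) and (16) give
$$D\ge2tc_*(1-c_*^2)\mu_{\rm in}-C\mu^{3/2}.$$
Let $\chi$ be smooth, even and supported in $[-h',h']\subset[-h,h]$, with $0\le\chi\le1=\chi(0)$. Put $W_0=\chi-\mathbb E\chi$. Then $\nu(W_0)=-t(\mathbb E\chi k-p\,\mathbb E\chi)/\mathbb Eq$, and (16) gives
$$\nu(W_0)^2\le2tc_*\mu_{\rm in}+C(h'+\sqrt\mu)\mu.$$
If $\mu\le h'$, it follows that $(1-c_*^2)\nu(W_0)^2\le(1+C\sqrt{h'})D$. If $\mu>h'$, then $\nu(W_0)^2\le Ch'^2\le Ch'D$. For small $h'$, the function
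$$W=\Big(\frac{1-c_*^2}{1+C\sqrt{h'}}\Big)^{1/2}W_0$$
has all the required properties. ∎

### A.2 Proof of Theorem 3

Constants may now depend on $r$. For each fixed $\sigma$, Lemma 3 applies to the rescaled data $X_i/\sigma$. We number the agents in the order queried, and write $N_j=n_1+\dots+n_j$.

#### A.2.1 Lower bound

The case $r=1$ follows from Theorem 1. Let $r\ge2$ and rescale so that $\sigma_2=1$. Suppose that, along a subsequence, there are protocols with deficiency at most $d=o(n^{2/(r+1)})$. Enlarging $d$, we may assume $d\ge n^{2/(r+2)}$.

Fix a prior $w$ on a subinterval of $[-a,a]$ short enough for Lemma 2 with $\eta=\kappa/2$. Let $\mathbb P$ and $\mathbb P'$ be the joint laws of $\theta$ and the transcript under $\sigma=1$ and $\sigma'=1-d^{-1/2}$. Unmarked quantities refer to $\mathbb P$. By (4), $\Lambda=O(d)$.

**Step 1: batches cannot grow too fast.** By (6) and $\tau_{j-1}^2\ge1/J_{j-1}$, we have $n_j=O_P(dJ_{j-1})$. Also $\mathbb E[J_j|\mathcal F_{j-1}]\le J_{j-1}+n_j$. By induction,
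$$J_j=O_P(d^j),\qquad N_j=O_P(d^j).\tag{17}$$

**Step 2: the answers must balance.** Let $\nu_i$ be the conditional law of $X_i-\theta$ given $\theta$ and the transcript, and let $A_i=\nu_i(x)$. Write the density ratio of $N(0,\sigma'^2)$ to $N(0,1)$ as $L=1-d^{-1/2}\ell$. The function $\ell$ is even, has Gaussian mean zero, and satisfies $|\ell|\le C(1+x^2)$.

The likelihood ratio of message $i$ is $\nu_i(L)$. By the chain rule and Lemma 4(2),
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le Cd^{-1}\sum_i\mathbb E\nu_i(\ell)^2\le C\Lambda/d=O(1).$$
So events with vanishing $\mathbb P'$-probability have vanishing $\mathbb P$-probability. Applying (4) under both laws shows that
$$nI_*(\hat\theta-\theta)-\sum_iA_i\qquad\text{and}\qquad nI_*(\hat\theta-\theta)-\sum_i\frac{\nu_i(xL)}{\nu_i(L)}$$
are both $O_P(\sqrt d)$. Subtracting and multiplying by $\sqrt d$ gives
$$\sum_iG_i=O_P(d),\qquad G_i:=\frac{\nu_i(x\ell)-A_i\nu_i(\ell)}{1-d^{-1/2}\nu_i(\ell)}.$$

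Since $\nu_\pm(xL)=\pm\sigma'c_*$, both $\ell$ and $x\ell-x$ integrate to zero under $\nu_\pm$. Hence $(G_i-A_i)^2\le CD(\nu_i)$. Let $y_i(\theta)$ be the mean of $G_i-A_i$ given $\theta$ and the past. It is determined by $Q_i$ and $\theta$. The martingale $\sum_i(G_i-A_i-y_i)$ has variance $O(d)$, so
$$S_r+\sum_iy_i=O_P(d),\qquad\mathbb E\sum_iy_i^2=O(d).\tag{18}$$

**Step 3: batches cannot shrink too fast.** Let $m_j=n-N_j$ and $Y_{j+1}=\sum_{i\le N_{j+1}}y_i$. Note that $Y_{j+1}$ is determined by $(\theta,\mathcal F_j)$. We show by downward induction that, for $j<r$,
$$S_r+Y_{j+1}=O_P\big(d^{(r-j+1)/2}\big),\qquad m_j=O_P(d^{r-j+1}).\tag{19}$$
The first claim follows from (18), the Cauchy–Schwarz inequality and $m_{j+1}=O_P(d^{r-j})$. The induction starts from $m_r=0$.

For the second, condition on $(\theta,\mathcal F_j)$. Then $S_r-S_j$ is a sum of $m_j$ bounded martingale differences. Its variance is $I_*m_j-O_P(d)$, and its fourth moment is at most $Cm_j^2$.

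Whenever that variance is at least $I_*m_j/2$, the Paley–Zygmund inequality gives $|S_r-S_j-z|\ge c\sqrt{m_j}$ with conditional probability at least $c$, for every fixed $z$. Taking $z=-S_j-Y_{j+1}$ and using the first claim bounds $m_j$ on this event. On its complement, $m_j=O_P(d)$. This proves (19).

If $r$ is odd, take $j=(r+1)/2$. Then (17) and (19) give $n=N_j+m_j=O_P(d^{(r+1)/2})=o_P(n)$, a contradiction.

**Step 4: even $r=2k$.** By (19), $N_{k+1}=n-o_P(n)$. Since $S_r=O_P(\sqrt n)$ and $d^{k+1}\ge n$, we also have $Y_{k+1}(\theta)=O_P(d^{(k+1)/2})$. We show that this would locate $\theta$ too precisely after $k$ rounds.

Let $H_2=x^2-1$ and $H_3=x^3-3x$. Taylor expansion of the normal density in $\sigma$ gives
$$y_i(\theta)=-\mathbb E_\theta[A_i\nu_i(H_2)]+O(d^{-1/2}),$$
where the expectation is for fixed $Q_i$. As in (S), the remainder has $\theta$-derivative $O(d^{-1/2})$, and $|y_i''|\le C$.

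Using $\partial_\theta\nu^\theta(f)=\nu^\theta(xf-f')-A\,\nu^\theta(f)$, we find
$$\partial_\theta\mathbb E_\theta[A_i\nu_i(H_2)]=\mathbb E_\theta\big[A_i\nu_i(H_3)+A_i'\nu_i(H_2)\big].$$
Both $H_2$ and $H_3+x$ integrate to zero under $\nu_\pm$. By Lemma 4(2),
$$y_i'=I_*+O\Big(\sqrt{I_*-I_\theta(Q_i)}+d^{-1/2}\Big).$$
Since $\Lambda=o(n)$, summing gives $Y_{k+1}'(\theta)=nI_*(1+o_P(1))$.

Take any $K_n\to\infty$. With probability tending to one, $\theta$ lies in the $\mathcal F_k$-measurable set
$$\Omega=\big\{\vartheta\in\Theta:|Y_{k+1}(\vartheta)|\le K_nd^{(k+1)/2},\ Y_{k+1}'(\vartheta)\ge nI_*/2\big\}.$$
Since $|Y_{k+1}''|\le Cn$, we have $Y'_{k+1}\ge nI_*/4$ on every interval of a fixed small length that meets $\Omega$. So $\Omega$ has Lebesgue measure at most $CK_nd^{(k+1)/2}/n$.

The posterior density $p_k$ given $\mathcal F_k$ is bounded by $\int|p_k'|\le\sqrt{J_k}=O_P(d^{k/2})$. Hence
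$$\mathbb P(\theta\in\Omega|\mathcal F_k)=O_P\big(K_nd^{(r+1)/2}/n\big).$$
This tends to zero if $K_n$ grows slowly enough, a contradiction.

#### A.2.2 Upper bound

Let $d=n^{2/(r+1)}$. Write $U\lesssim b$ if $\|U\|_p=O(b)$ for every finite $p$, uniformly over $|\theta|\le a+1$ and $\sigma\in[\sigma_1,\sigma_2]$. Choose deterministic batch sizes summing to $n$ with
$$n_j\asymp\min\{d^j,\,n,\,d^{r-j+2}\}.$$
With $k=\lfloor r/2\rfloor+1$, we have $n_j\asymp d^j$ for $j<k$, $n_k\asymp n$, and $n_j\asymp d^{r-j+2}$ for $j>k$.

All agents use the sign mechanism. At threshold $s$, its output has mean $\psi((\theta-s)/\sigma)$, where $\psi=t(2\Phi-1)$.

In round 1, half of the batch uses threshold $0$ and half uses threshold $1$. On the parameter rectangle, $(\theta,\sigma)$ is a Lipschitz function of the two means. Project the empirical means onto their range and invert. This gives estimates with $\hat\theta_1-\theta\lesssim d^{-1/2}$ and $\hat\sigma-\sigma\lesssim d^{-1/2}$, which settles $r=1$.

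Round $j\ge2$ uses a single threshold $s_j$. Let $\bar Z_j$ be the average answer. Let $\hat h_j$ be $\psi^{-1}$ of $\bar Z_j$ clipped to $\psi([-1,1])$. Put $U_1=0$, and
$$U_j=\sum_{l=2}^jn_l\hat h_l,\qquad\hat\theta_j=\frac{\sum_{l=2}^jn_l(s_l+\hat\sigma\hat h_l)}{N_j-n_1},\qquad s_j=\begin{cases}\hat\theta_{j-1},&j\le k,\\\hat\theta_{j-1}+\hat\sigma U_{j-1}/n_j,&j>k.\end{cases}$$
With $h_j=(\theta-s_j)/\sigma$ and $\zeta_j=n_j(\hat h_j-h_j)$, we have the exact identity
$$(N_j-n_1)(\hat\theta_j-\theta)=\sigma\sum_{l=2}^j\zeta_l+(\hat\sigma-\sigma)U_j.\tag{20}$$

We prove by induction that, for $j\ge2$,
$$h_j\lesssim\min\{d^{-1/2},\sqrt{d/n_j}\},\qquad\zeta_j\lesssim\sqrt{n_j},\qquad\hat\theta_j-\theta\lesssim N_j^{-1/2},$$
and that $U_j\lesssim d^{(r-j+2)/2}$ for $j\ge k$.

The first bound implies the next two. Indeed, it makes $\mathbb P(|h_j|>1/2)$ smaller than any power of $n$. Off that event, $|\hat h_j-h_j|\le C|\bar Z_j-\psi(h_j)|$, so $\zeta_j\lesssim\sqrt{n_j}$. Then $U_j=\sum_{l=2}^j(n_lh_l+\zeta_l)\lesssim\sqrt{dN_j}$, and (20) bounds $\hat\theta_j-\theta$.

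For $j\le k$ we have $h_j\lesssim d^{-(j-1)/2}$, which gives the first bound. It also gives
$$U_k\lesssim nd^{-(k-1)/2}+d^{k/2}+\sqrt n\lesssim d^{(r-k+2)/2}.$$
For $j>k$, the induction hypothesis reads $U_{j-1}\lesssim\sqrt{dn_j}$. So $h_j\lesssim n^{-1/2}+\sqrt{d/n_j}$, which gives the first bound because $n_j\ge cd^2$. Moreover,
$$U_j=\zeta_j+\frac{n_j(\theta-\hat\theta_{j-1})}\sigma+\Big(1-\frac{\hat\sigma}\sigma\Big)U_{j-1}\lesssim\sqrt{n_j}\asymp d^{(r-j+2)/2}.$$
This closes the induction. In particular, $U_r\lesssim d$.

The score of round $j\ge2$ for $\theta/\sigma$ is
$$S^{(j)}=\frac{n_j\psi'(h_j)\,(\bar Z_j-\psi(h_j))}{1-\psi(h_j)^2}.$$
Since $\psi$ is odd and $\psi'(0)^2=I_*$, Taylor expansion on $\{|h_j|\le1/2\}$ gives
$$|I_*\zeta_j-S^{(j)}|\le Cn_j\big[(\bar Z_j-\psi(h_j))^2+h_j^2\,|\bar Z_j-\psi(h_j)|\big].$$
Hence $I_*\zeta_j-S^{(j)}\lesssim\sqrt d$. The score of round 1, the term $(\hat\sigma-\sigma)U_r$ and the term $n_1(\hat\theta_r-\theta)$ are also $\lesssim\sqrt d$. By (20),
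$$nI_*(\hat\theta_r-\theta)/\sigma-S_r\lesssim\sqrt d.$$
The lost information is at most $n_1+C\sum_{j\ge2}n_j\mathbb Eh_j^2=O(d)$. After the public random shift of Section 2.1.5, identity (4) bounds the deficiency by $O(d)$. ∎
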